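\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rcu}{\mathrm{rcu}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Second-Order Cost of Bursty Feedback on Positive Channels at Small Error Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable-length bursty-feedback (VLBF) code receives noiseless feedback of unlimited rate at only $L$ prescribed times. We give a non-asymptotic achievability bound for such codes over any discrete memoryless channel. It contains the bound of Chen, Yavas, and Kostina as a special case. We then prove a converse that matches it to second order at small error probabilities. Let $K=\log M$ and $E=\log\frac1\epsilon$, where $M$ is the number of messages and $\epsilon$ is the error probability. Suppose that the capacity and all transition probabilities are positive, that $L\ge3$ is fixed, and that $E=\Theta(K)$. Then the least expected decoding time exceeds Burnashev's limit $K/C+E/C_1$ by a term of order $\sqrt{K\log_{(d)}K}$, where $\log_{(d)}$ is the logarithm iterated $d=\lfloor (L-1)/2\rfloor$ times. We determine the coefficient of this term, which depends on the parity of $L$. For $L\ge5$, the result extends to $K^{1/2+\delta}\le E=O(K)$. On the same channels with $E=\Theta(K)$, the earlier bound has an excess of order at least $\sqrt{K\log K}$ for every fixed odd $L$, and our code beats it asymptotically with three bursts.
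\end{abstract}

\section{Introduction}
Feedback lets a receiver postpone its decision until the decision is reliable. Burnashev \cite{burnashev} quantifies the gain for a discrete memoryless channel (DMC) with feedback after every symbol. Sending one of $M=e^K$ messages with a small error probability $\epsilon=e^{-E}$ takes about
\begin{equation}
\frac KC+\frac E{C_1} \label{eq:burn}
\end{equation}
channel uses on average. Here $C$ is the capacity, and $C_1$ is the largest divergence between two conditional output distributions. If $C_1<\infty$ and $E=\Theta(K)$, then \eqref{eq:burn} is accurate to $O(\log K)$ \cite{burnashev,ejs}. Polyanskiy \emph{et al.} \cite{ppv11} treat fixed $\epsilon$. Yavas and Tan \cite{yavastan} improve the logarithmic term of their achievability bound, and Yavas \cite{yavas26} proves the matching converse. All of these codes may stop after any symbol.

A second line of work allows only a few decoding times. For stop-feedback codes, whose inputs do not depend on the feedback, Yavas \emph{et al.} \cite{yke} show that at fixed $\epsilon$ each extra decoding time adds one iteration to a logarithm in the achievable second-order term. Sun \emph{et al.} \cite{sun} optimize such schedules by saddlepoint methods. Non-asymptotic converses for stop-feedback codes with prescribed decoding times appear in \cite[Th.~9]{yke} and, for noisy stop feedback, in \cite{ostman}. They do not cover encoders that adapt to the feedback.

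Yamamoto and Itoh \cite{yi} attain \eqref{eq:burn} to first order by following a block code with a phase in which the transmitter confirms or denies the receiver's guess. Nakibo\u{g}lu and Zheng \cite{nz} study the exponents of such schemes with erasures. Lalitha and Javidi \cite{lj} attain Burnashev's exponent with a truncated scheme of three phases. Chen, Yavas, and Kostina \cite{cyk} define variable-length bursty-feedback (VLBF) codes, which have $L$ feedback times of unlimited rate. Their main result \cite[Th.~1]{cyk} is a non-asymptotic achievability bound for odd $L$. They ask for a tight non-asymptotic converse that uses the finiteness of $L$. To our knowledge, even the order of the gap between VLBF codes and \eqref{eq:burn} has been unknown.

This paper determines that gap. Theorem~\ref{thm:ach} is a non-asymptotic bound for every DMC and every $L\ge2$, and it contains \cite[Th.~1]{cyk}. Theorem~\ref{thm:main} gives the exact second-order term for each fixed $L\ge3$ on channels with positive transition probabilities and $C>0$. It covers $E=\Theta(K)$ and, for $L\ge5$, the whole range $K^{1/2+\delta}\le E=O(K)$. Each iteration of the logarithm turns out to cost \emph{two} bursts: one near time $K/C$, to start the confirmation promptly, and one near time \eqref{eq:burn}, to stop promptly. Theorem~\ref{thm:old} shows that for $E=\Theta(K)$ the bound of \cite{cyk} never gains an iteration. Table~\ref{tab:sum} summarizes the results.

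\begin{table}[!ht]
\centering
\caption{Excess over \eqref{eq:burn} for positive channels with $C>0$ and $E=\Theta(K)$}
\label{tab:sum}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Feedback & Excess & Status\\ \hline
After every symbol & $O(\log K)$ & \cite{burnashev,ejs}\\ \hline
$L=3$ & $o(K)$ & achievable \cite{lj}\\ \hline
Fixed odd $L$, bound of \cite{cyk} & $\Omega(\sqrt{K\log K})$ & Theorem~\ref{thm:old}\\ \hline
Fixed $L\ge3$, best code & $\Theta\big(\sqrt{K\log_{(\lfloor (L-1)/2\rfloor)}K}\big)$ & Theorem~\ref{thm:main}, with exact coefficient\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Confirmation triggered by a threshold is used in \cite{burnashev,yavastan}, and schedules spaced by iterated logarithms are due to \cite{yke}. Ranking simultaneous threshold crossings by score appears in \cite{ostman}. Drift bounds on the posterior log-odds follow \cite{burnashev,berlin,ejs}. The two main steps specific to our converse are Lemma~\ref{lem:gap}, which charges a code for each interval without feedback, and Lemma~\ref{lem:punct}, which limits the confidence that any code can build before its first burst.

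Section~\ref{sec:prob} states the problem. Section~\ref{sec:ach} proves the non-asymptotic bound, and Section~\ref{sec:second} proves the second-order result. Section~\ref{sec:comp} compares with \cite{cyk} and evaluates the coefficients for the binary symmetric channel (BSC).

\section{Problem Statement}\label{sec:prob}
\subsection{Notation}
Logarithms are natural. We set $\log_{(0)}x=x$ and $\log_{(i)}x=\log\log_{(i-1)}x$. We write $[n]=\{1,\dots,n\}$, $x^n=(x_1,\dots,x_n)$, and $x^+=\max\{x,0\}$. Throughout, $K=\log M$ and $E=\log\frac1\epsilon$. The letter $c$ denotes a positive constant that may change between occurrences.

\subsection{Channel Model}
The DMC has finite alphabets $\mc X$ and $\mc Y$, and $P_x$ is its output distribution under input $x$. An input distribution $P$ has output distribution $Q_P$, information density $\iota(x;y)=\log\frac{P_x(y)}{Q_P(y)}$, and mutual information $I(P)$. Information densities of vectors are sums over coordinates. Let
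\[
C=\max_PI(P),\qquad C_1=\max_{x,x'}D(P_x\|P_{x'}).
\]
The capacity-achieving output distribution $Q$ satisfies $D(P_x\|Q)\le C$ for all $x$.

We call the DMC \emph{positive} if $P_x(y)>0$ for all $x,y$. For a positive DMC with $C>0$, define
\[
V=\min_{P:\,I(P)=C}\sum_xP(x)\,\mathrm{Var}_{P_x}[\iota(x;Y)],\qquad
V_1=\min_{x,x':\,D(P_x\|P_{x'})=C_1}\mathrm{Var}_{P_x}\Big[\log\frac{P_x(Y)}{P_{x'}(Y)}\Big].
\]
Both are positive, since the likelihood ratio of two distinct distributions of full support is not constant. Convexity gives $I(P)\le C_1(1-\sum_xP(x)^2)$, so $C<C_1<\infty$.

\subsection{VLBF Codes}
\begin{definition}[{\cite[Def.~1]{cyk}}]
An $(N,L,M,\epsilon)$-VLBF code has deterministic integer times $0=n_0<n_1<\dots<n_L$ and finite common randomness $U$. We call $n_1,\dots,n_L$ the \emph{bursts}. The message $W$ is uniform on $[M]$ and independent of $U$. For $n_{i-1}<n\le n_i$, the input $X_n$ is a function of $(U,W,Y^{n_{i-1}})$. The receiver has a stopping time $\tau\in\{n_1,\dots,n_L\}$ of the filtration of $(U,Y^{n_i})$ and an estimate $\hat W$ that is a function of $(U,Y^\tau)$. They satisfy $\EE[\tau]\le N$ and $\PP[\hat W\ne W]\le\epsilon$.
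\end{definition}

Let $N^*(L,M,\epsilon)$ be the infimum of $N$ over all such codes and all schedules.

\section{Non-Asymptotic Achievability Bound}\label{sec:ach}
Fix an input distribution $P$. Let $(X_i,\bar X_i,Y_i)$, $i\ge1$, be i.i.d.\ with law $P(x)P(\bar x)P_x(y)$, and write $X,Y$ for the whole sequences. By the random-coding union bound \cite{ppv10}, maximum likelihood decoding of a random code of length $n$ errs with probability at most
\[
\rcu(n,M)=\EE\big[\min\{1,(M-1)\PP[\iota(\bar X^n;Y^n)\ge\iota(X^n;Y^n)\mid X,Y]\}\big].
\]
Our bound has the following parameters.

\emph{Rounds.} Choose $0=b_0<b_1<\dots<b_k=L-1$ and set $b_{k+1}=L$. Round $r$ consists of the burst indices $I_r=\{b_{r-1}+1,\dots,b_r\}$. For $i\in I_r$, let
\[
t_i=n_i-n_{b_{r-1}}+\sum_{l=0}^{r-2}(n_{b_l+1}-n_{b_l}),\qquad
S_i=\iota(X^{t_i};Y^{t_i}),\qquad \bar S_i=\iota(\bar X^{t_i};Y^{t_i}).
\]

\emph{Thresholds.} For $r\in[k]$, choose $j_r^*\in I_r$ and thresholds $\gamma_j$ for $b_{r-1}<j\le j_r^*$, with $\gamma_{j_r^*}=-\infty$. Let $J_r$ be the first such $j$ with $S_j\ge\gamma_j$. Define $\bar J_r$ from $\bar S_j$ in the same way.

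\emph{Tests.} Choose control symbols $x_{\mathsf A},x_{\mathsf R}\in\mc X$. For each $j$ as above and each score $s\in[-\infty,\infty)$, choose a possibly randomized sequential test. It observes the outputs after time $n_j$ and may accept at any time $n_i$ with $j\le i\le b_r$. For $i\in I_r$, let $\alpha_i(j,s)$ be the probability that it has not accepted by time $n_i$ when the outputs are i.i.d.\ $P_{x_{\mathsf A}}$. Let $\beta_i(j,s)$ be the probability that it has accepted by time $n_i$ when they are i.i.d.\ $P_{x_{\mathsf R}}$.

With suprema taken over the pairs $(j,s)$ of round $r$, define
\[
p_r=\sup\max\{\alpha_{b_r}(j,s),1-\beta_{b_r}(j,s)\},\qquad \Pi_r=\prod_{l<r}p_l,
\]
and, for a function $\phi(j,s)$ with values in $[0,1]$,
\[
\mathrm R_r[\phi]=\EE\Big[\min\Big\{\sup\phi,\ (M-1)\,\EE\big[\phi(\bar J_r,\bar S_{\bar J_r})\,1\{\bar J_r\le J_r,\ \bar S_{\bar J_r}\ge S_{\bar J_r}\}\,\big|\,X,Y\big]\Big\}\Big].
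\]

\begin{theorem}\label{thm:ach}
For any DMC, any $L\ge2$, and any choice of the parameters above, there is an $(N,L,M,\epsilon)$-VLBF code with
\begin{align}
N&\le n_1+\sum_{i=1}^{L-1}(n_{i+1}-n_i)\min\{1,q_1,\dots,q_i\},\label{eq:N}\\
\epsilon&\le\sum_{r=1}^k\Pi_r\,\mathrm R_r[\beta_{b_r}]+\Pi_{k+1}\,\rcu(t_L,M),\label{eq:eps}
\end{align}
where $q_i=\Pi_r\big(\EE[\alpha_i(J_r,S_{J_r})]+\mathrm R_r[1-\beta_i]\big)$ for $i\in I_r$.
\end{theorem}

\begin{IEEEproof}
Each round opens with fresh codeword symbols, drawn i.i.d.\ from $P$ for every message. The \emph{score} of a message is its information density over the codeword symbols of the current round and the first block of each earlier round. At burst $i$, these are $t_i$ symbols.

In round $r\le k$, both ends switch to confirmation at the first burst $j$ at which the largest score $s$ is at least $\gamma_j$. The smallest message with that score is the \emph{candidate}. The transmitter repeats $x_{\mathsf A}$ if the candidate is $W$ and $x_{\mathsf R}$ otherwise. The receiver runs the test for $(j,s)$ and outputs the candidate as soon as the test accepts. If there is no acceptance by time $n_{b_r}$, the next round begins. Round $k+1$ ends with maximum likelihood decoding on its $t_L$ symbols. Only finitely many tests can occur, and each is a mixture of finitely many deterministic tests, so a finite $U$ suffices.

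For the analysis, generate in advance the channel outputs for all symbols of the true codeword, whether or not they are sent. Let $\mc G$ consist of these outputs, the codebooks, and $W$. Then $\mc G$ determines the triple (switching index, score, candidate) of every round. Denote it by $(j_r,s_r,m_r)$. Given $\mc G$, the tests of different rounds are independent, so round $r$ is reached with probability at most $\Pi_r$.

If $m_r=W$, then $(j_r,s_r)=(J_r,S_{J_r})$. If $m_r=m\ne W$, then $j_r$ is the first threshold crossing of $m$. This crossing is no later than that of $W$, and the score of $m$ there is at least that of $W$. Condition on the true codeword and its outputs, and sum over $m\ne W$. Together with the trivial bound $\sup\phi$, this gives
\begin{equation}
\EE[\phi(j_r,s_r)1\{m_r\ne W\}]\le\mathrm R_r[\phi].\label{eq:R}
\end{equation}

\emph{Error probability analysis:} Given $\mc G$, an error occurs in round $r\le k$ with probability at most $\Pi_r\beta_{b_r}(j_r,s_r)1\{m_r\ne W\}$. The outcome of the last decoding is determined by $\mc G$, so round $k+1$ contributes at most $\Pi_{k+1}\rcu(t_L,M)$. Now \eqref{eq:R} gives \eqref{eq:eps}.

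\emph{Average decoding time analysis:} For $i\in I_r$ with $r\le k$,
\[
\PP[\tau>n_i\mid\mc G]\le\Pi_r\big(\alpha_i(J_r,S_{J_r})+(1-\beta_i(j_r,s_r))1\{m_r\ne W\}\big).
\]
Hence $\PP[\tau>n_i]\le q_i$. This probability is nonincreasing in $i$, and $\EE[\tau]=n_1+\sum_i(n_{i+1}-n_i)\PP[\tau>n_i]$. This gives \eqref{eq:N}.
\end{IEEEproof}

To recover \cite[Th.~1]{cyk}, take $L=2k+1$, $b_r=2r$, and $j_r^*=2r-1$. In round $r$, ignore the score and use at time $n_{2r}$ the Neyman--Pearson test with type-I error $\epsilon^{(r)}$ and type-II error $\beta^{(r)}$. Put $e_r=\rcu(t_{2r-1},M)$. Then $\mathrm R_r[\phi]=\phi\,e_r$ for constant $\phi$, and $p_r=\max\{\epsilon^{(r)},1-\beta^{(r)}\}$. The right sides of \eqref{eq:N} and \eqref{eq:eps} are therefore at most
\begin{equation}
N_0=n_2+\sum_{r=1}^k(n_{2r+2}-n_{2r})\big(e_r(1-\beta^{(r)})+\epsilon^{(r)}\big)\Pi_r,\qquad
\epsilon_0=\sum_{r=1}^{k+1}e_r\beta^{(r)}\Pi_r,\label{eq:old}
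\end{equation}
where $n_{L+1}=n_L$ and $\beta^{(k+1)}=1$. These are the bounds of \cite{cyk}.

Theorem~\ref{thm:ach} adds three freedoms. Confirmation can start at several bursts, it can end at several bursts, and the test can use the score already earned.

\section{Second-Order Asymptotics}\label{sec:second}
Define
\[
\nu_1=\frac KC,\quad\nu_2=\frac KC+\frac E{C_1},\quad
\sigma_1^2=\frac{VK}C,\quad\sigma_2^2=\frac{V_1E}{C_1},\quad\sigma^2=\sigma_1^2+\sigma_2^2 .
\]

\begin{theorem}\label{thm:main}
Fix a positive DMC with $C>0$, an integer $L\ge3$, and $\delta\in(0,\frac12)$. Let $d=\lfloor (L-1)/2\rfloor$, and let $K\to\infty$ with $K^{1/2+\delta}\le E\le K/\delta$. If $L\in\{3,4\}$, assume also that $\log E/\log K\to1$. Then
\begin{equation}
N^*(L,M,\epsilon)=\frac KC+\frac E{C_1}+(1+o(1))\left[\Big(\frac1C-\frac1{C_1}\Big)\sigma_1+1\{L\text{ odd}\}\frac{\sigma}{C_1}\right]\sqrt{\log_{(d)}K}.\label{eq:main}
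\end{equation}
The code of Theorem~\ref{thm:ach} with $k=1$ attains \eqref{eq:main}.
\end{theorem}

The hypotheses hold for every $L\ge3$ when $E=\Theta(K)$, which is the regime of a fixed rate in $(0,C)$. We assume them for the rest of this section. Note that $\sigma_1$ and $\sigma$ are $\Theta(\sqrt K)$. Times are rounded down to integers without comment; this changes times and log-likelihoods by $O(1)$.

\subsection{Achievability}
Let $P$ attain $C$ and $V$, and let $(x_{\mathsf A},x_{\mathsf R})$ attain $C_1$ and $V_1$. Since $D(P_x\|Q)=C$ on the support of $P$, the variance of $\iota(X_1;Y_1)$ is $V$. Fix $\eta>0$ and put
\[
z_i=\sqrt{(1+\eta)\log_{(i)}K},\qquad\theta_i=(\log_{(i-1)}K)^{-1/2},\qquad a_i=\nu_1+z_i\sigma_1/C.
\]
For large $K$, we have $\exp\{-(1-o(1))z_i^2/2\}\le\theta_i$. Take $k=1$ and the schedule
\begin{align*}
n_j&=a_{d+1-j},&&j\in[d],\\
n_{L-i}&=\nu_2+\Big(\frac1C-\frac1{C_1}\Big)z_{\min\{i,d\}}\sigma_1+\frac{z_i\sigma}{C_1},&&i\in[L-1-d].
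\end{align*}
These times are increasing for large $K$. Markov's inequality gives $\rcu(n,M)\le M\varrho^n$, where $\varrho=\sum_y(\sum_xP(x)\sqrt{P_x(y)})^2<1$. We can therefore choose $n_L=O(K)$ with $\rcu(t_L,M)\le\epsilon/2$.

Set $j_1^*=d$ and $\gamma_j=\gamma=K+\log K$ for $j<d$. Let $H_t$ be the log-likelihood ratio of $P_{x_{\mathsf A}}$ to $P_{x_{\mathsf R}}$ over $t$ confirmation outputs. The test for $(j,s)$ accepts at the first $n_i$ with
\[
s+H_{n_i-n_j}\ge\Gamma,\qquad \Gamma=K+E+\log2.
\]
We drop the round index.

\emph{Error probability analysis:} The maximal inequality for the martingale $e^{H_t}$ under $P_{x_{\mathsf R}}$ gives $\beta_{L-1}(j,s)\le e^{s-\Gamma}$. The sequence $e^{\bar S_j}$ is also a martingale of mean one, so $\EE[e^{\bar S_{\bar J}}]=1$. Hence $\mathrm R[\beta_{L-1}]\le Me^{-\Gamma}=\epsilon/2$, and the total error probability is at most $\epsilon$.

\emph{Average decoding time analysis:} Bernstein's inequality gives $\PP[S_{d+1-i}<\gamma]\le\theta_i$ for $i\in[d]$. If $S_d\ge\gamma$, the event in the definition of $\mathrm R$ forces $\bar S_j\ge\gamma$ for some $j\le d$. Thus, for every $i$,
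\[
\mathrm R[1-\beta_i]\le\theta_1+dMe^{-\gamma}=O(K^{-1/2}).
\]
Fix $i\in[L-1-d]$ and let $i'=\min\{i,d\}$. Then $\PP[n_J>a_{i'}]\le\theta_{i'}\le\theta_i$. For each $j$ with $n_j\le a_{i'}$, consider $S_j+H_{n_{L-i}-n_j}$ with confirmation outputs drawn from $P_{x_{\mathsf A}}$. It is a sum of independent bounded terms with variance $(1+o(1))\sigma^2$. Because $C<C_1$, its mean is at least
\[
Ca_{i'}+C_1(n_{L-i}-a_{i'})=K+E+z_i\sigma.
\]
By Bernstein's inequality, it is below $\Gamma$ with probability at most $\theta_i$. A union bound over $j$ gives $q_{L-i}=O(\theta_i)$.

Finally, $n_{L-i+1}-n_{L-i}=O(\sqrt K/\theta_i)$, including for $i=1$. So \eqref{eq:N} gives $N\le n_{d+1}+O(\sqrt K)$. The time $n_{d+1}$ corresponds to $i=d$ for odd $L$. For even $L$ it corresponds to $i=d+1$, and $z_{d+1}=o(z_d)$. Letting $\eta\downarrow0$ proves the upper bound in \eqref{eq:main}.

\subsection{Lemmas for the Converse}
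Consider any sequence of VLBF codes with $L$ bursts, $M$ messages, and error probability at most $\epsilon$. Let the encoder keep running after $\tau$, and let it send a fixed symbol after $n_L$. Define
\[
\pi_n(m)=\PP[W=m\mid U,Y^n],\qquad\Lambda_n=\log\frac{\pi_n(W)}{1-\pi_n(W)}.
\]
The increment $\Lambda_n-\Lambda_{n-1}$ is the log-likelihood ratio, at $Y_n$, of $P_{X_n}$ to a mixture of the $P_x$. It is bounded in absolute value by a channel constant $B$. Given $(U,W,Y^{n-1})$, its mean is a divergence, which lies in $[0,C_1]$ by convexity. Therefore
\begin{equation}
\Lambda_n=\Lambda_0+A_n+Z_n,\qquad 0\le A_n-A_{n-1}\le C_1,\label{eq:doob}
\end{equation}
where $A_0=Z_0=0$ and $Z_n$ is a martingale with bounded increments.

Suppose that no burst lies strictly between $n$ and $n'$. Given $(U,Y^n)$, each message $m$ then has fixed inputs $x_i(m)$ for $n<i\le n'$, and
\begin{equation}
\Lambda_{n'}=-\log\sum_{m\ne W}\frac{\pi_n(m)}{\pi_n(W)}e^{-G_m},\qquad
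G_m=\sum_{i=n+1}^{n'}\log\frac{P_{x_i(W)}(Y_i)}{P_{x_i(m)}(Y_i)}.\label{eq:block}
\end{equation}

We write $\psi(z)$ for any quantity of the form $\exp\{-(1+o(1))z^2/2\}$. A sequence $z$ is \emph{admissible} if $z\to\infty$ and $z\le(1+o(1))\sqrt{\log K}$. In that case $\psi(z)\ge K^{-1/2-o(1)}$, so $\psi(z)$ absorbs constant factors and additive terms $O(K^{-2})$.

We use Kolmogorov's lower exponential bound \cite[Th.~5.2.2]{stout}. For each $\eta>0$ there are $z_0,\kappa_0>0$ with the following property. If $\Sigma$ is a sum of independent centered variables bounded by $b$, has variance $v$, and $z_0\le z\le\kappa_0\sqrt v/b$, then $\PP[\Sigma>z\sqrt v]\ge e^{-(1+\eta)z^2/2}$.

\begin{lemma}\label{lem:md}
Let $\mu$ and $v$ be continuous functions on a probability simplex. Let $\mu^*=\max\mu$, and suppose that $v^*=\min\{v(P):\mu(P)=\mu^*\}>0$. Let $\Sigma$ be a sum of $t$ independent, uniformly bounded variables, with mean $t\mu(P)$ and variance $tv(P)$. If $z\to\infty$ and $z=o(\sqrt t)$, then, uniformly in $P$,
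\[
\PP[\Sigma\le t\mu^*-z\sqrt{tv^*}]\ge\psi(z).
\]
\end{lemma}
\begin{IEEEproof}
By compactness, it suffices to treat sequences with $P\to P_\infty$. If $\mu(P_\infty)<\mu^*$, the probability tends to one by Chebyshev's inequality. Otherwise $v(P)\ge v^*-o(1)$ and $\mu(P)\le\mu^*$, and Kolmogorov's bound applies to $\EE[\Sigma]-\Sigma$.
\end{IEEEproof}

The next lemma says that no code can run much ahead of the times $\nu_1$ and $\nu_2$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $u\ge0$ and $0\le n\le\nu_1-u$, any estimate of $W$ from $(U,Y^n)$ is correct with probability at most $2e^{-cu^2/K}$. The same bound holds for $\PP[\Lambda_n>0]$.
\item[(b)] The variable $\xi=\max_{n\le\nu_2}(\Lambda_n-C_1(n-\nu_1)^+)^+$ satisfies $\PP[\xi>u]=O(e^{-cu^2/K})$. In particular, $\EE[\xi]=O(\sqrt K)$.
\item[(c)] The events $\{\Lambda_\tau\le E-2\log K\}$ and $\{\tau\le\nu_1+E/(2C_1)\}$ have probability $O(K^{-2})$. Also, $\EE[(\nu_2-\tau)^+]=O(\sqrt K)$.
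\item[(d)] For $n\le\nu_2$, we have $\EE[\tau]\ge n+(E-\EE[\Lambda_n])/C_1-O(\sqrt K)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) If the outputs were i.i.d.\ $Q$ and independent of $(U,W)$, the estimate would be correct with probability $e^{-K}$. Its true success probability is thus at most
\[
e^{-Cu/2}+\PP\Big[\sum_{i\le n}\log\frac{P_{X_i}(Y_i)}{Q(Y_i)}>K-\frac{Cu}2\Big].
\]
The summands are bounded and have conditional means at most $C$, so Azuma's inequality gives the claim. If $\Lambda_n>0$, the maximum a posteriori estimate is correct.

(b) We have $\Lambda_{\nu_1}\le B\nu_1$. For integers $0\le u\le\nu_1$, the event $\Lambda_{\nu_1}>Bu$ implies $\Lambda_{\nu_1-u}>0$. By (a), $\Lambda_{\nu_1}^+$ has the stated tail. By \eqref{eq:doob}, $\xi\le\Lambda_{\nu_1}^++2\max_{n\le\nu_2}|Z_n|$. The maximal form of Azuma's inequality bounds the last term.

(c) For any $\lambda$,
\[
\PP[\Lambda_\tau\le\lambda]\le\epsilon+\EE\big[\pi_\tau(\hat W)1\{\pi_\tau(\hat W)\le e^\lambda(1-\pi_\tau(\hat W))\}\big]\le\epsilon(1+e^\lambda).
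\]
This proves the first claim. If $\tau\le\nu_2$ and $\Lambda_\tau>E-2\log K$, then $\min\{E,C_1(\nu_2-\tau)\}\le\xi+2\log K$. The other two claims now follow from (b), since $E\ge K^{1/2+\delta}$ and $\nu_2=O(K)$.

(d) We have $\PP[\Lambda_\tau\le-K-u]\le\PP[\pi_\tau(W)\le e^{-u}/M]\le e^{-u}$. With (c), this gives $\EE[\Lambda_\tau]\ge E-O(\log K)$. By \eqref{eq:doob} and optional stopping,
\[
C_1\EE[(\tau-n)^+]\ge\EE[A_\tau-A_n]=\EE[\Lambda_\tau]-\EE[\Lambda_n].
\]
Now use $\tau\ge n+(\tau-n)^+-(\nu_2-\tau)^+$ and (c).
\end{IEEEproof}

Conversely, every code falls behind with at least a Gaussian probability.

\begin{lemma}\label{lem:tail}
Let $z$ be admissible and $n=\nu_1+z\sigma_1/C$.
\begin{enumerate}
\item[(a)] $\PP[\pi_n(W)\le K^{-3}]\ge\psi(z)$. Any estimate of $W$ from $(U,Y^n)$, even a randomized one, errs with probability at least $\psi(z)$.
\item[(b)] $\PP[\tau>\nu_2+z\sigma_1/C]\ge\psi(z)$.
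\item[(c)] There is a channel constant $C_2\in(0,C_1)$ such that, for all $n'$, any estimate of $W$ from $(U,Y^{n'})$ errs with probability at least $\exp\{-C_2(n'-n)^+-O(\log K)\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Cut $[n]$ at the bursts into at most $L+1$ blocks. On a block of length $t$, take the uniform mixture of $Q_P^t$ over all input types $P$, as in \cite{hayashi}. Let $\tilde Q$ be the product of these mixtures. For a block whose input has type $P$, let $\Sigma$ be the sum of $\log(P_{X_i}(Y_i)/Q_P(Y_i))$ over the block. Since there are polynomially many types,
\begin{equation}
\log\pi_n(W)\le-K+\sum_{\text{blocks}}\Sigma+O(\log K)+\log\frac{\tilde Q(Y^n)}{P_{Y^n|U}(Y^n|U)}.\label{eq:post}
\end{equation}
By Markov's inequality, the last term exceeds $\sqrt K$ with probability at most $e^{-\sqrt K}$.

Pass to a subsequence on which each ratio $t/n$ has a limit $\omega$; these limits sum to one. Fix $\eta>0$. Given $(U,W)$ and the earlier blocks, the input of a block is fixed. If $\omega>0$, Lemma~\ref{lem:md} with $\mu^*=C$ and $v^*=V$ shows that
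\[
\Sigma\le tC-(1+\eta)z\sqrt{\omega tV}
\]
with conditional probability at least $\psi((1+\eta)z\sqrt\omega)$. If $\omega=0$, Chebyshev's inequality gives $\Sigma\le tC+O(\sqrt K)$ with conditional probability at least $\frac12$.

All these events hold together with probability at least $\psi((1+\eta)z)$. On their intersection, the block sums total at most $K-(\eta-o(1))z\sigma_1$. By \eqref{eq:post}, $\pi_n(W)\le K^{-3}$ there, outside an event of probability $e^{-\sqrt K}$. Let $\eta\downarrow0$. The second claim follows because $\PP[\hat W=W,\ \pi_n(W)\le K^{-3}]\le K^{-3}$ for any estimate $\hat W$ from $(U,Y^n)$.

(b) Let $m=\nu_1+(z+\sqrt z)\sigma_1/C$ and $m'=\nu_2+z\sigma_1/C$. By (a), $\PP[\Lambda_m\le0]\ge\psi(z)$. Given this event, \eqref{eq:doob} and Kolmogorov's maximal inequality show that, with probability at least $\frac12$,
\[
\max_{m\le i\le m'}\Lambda_i\le C_1(m'-m)+O(\sqrt K)=E-\frac{C_1}{C}\sqrt z\,\sigma_1+O(\sqrt K)<E-2\log K.
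\]
By Lemma~\ref{lem:basic}(c), $\tau>m'$ on this event, except with probability $O(K^{-2})$.

(c) For $n'\le n$, use (a). Let $t=n'-n>0$. As in Haroutunian's change of measure \cite{haroutunian}, let $\PP'$ be the law in which the outputs after time $n$ are replaced by independent samples from $Q$. By (a), the error event has $\PP'$-probability at least $2/K$.

The distribution $Q$ is a mixture of distributions $P_x$ that are not all equal. Strict convexity thus gives $D^*=\max_xD(Q\|P_x)<C_1$. Fix $C_2\in(D^*,C_1)$. By Azuma's inequality, outside an event of $\PP'$-probability $1/K$,
\[
\log\frac{d\PP'}{d\PP}\le tD^*+O(\sqrt{t\log K})\le C_2t+O(\log K).
\]
Changing measure on the rest of the error event proves (c).
\end{IEEEproof}

Lemma~\ref{lem:basic}(a) and Lemma~\ref{lem:tail}(a),(c) do not use the error constraint. They hold for every encoder with $M$ messages and at most $L$ bursts, including encoders without feedback.

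If the true message is still unlikely at time $n$, its log-odds cannot grow at rate $C_1$ until the next burst. The reason is a Plotkin-type average, as in zero-rate converses \cite{sgb}.

\begin{lemma}\label{lem:gap}
If $\nu_1\le n<n'\le\nu_2$ and no burst lies strictly between $n$ and $n'$, then
\[
\EE[\tau]\ge\nu_2+\frac{n'-n}{2|\mc X|}\,\PP[\pi_n(W)\le K^{-3}]-O(\sqrt K).
\]
\end{lemma}
\begin{IEEEproof}
Let $t=n'-n$, $\mc A=\{m:\pi_n(m)\le K^{-3}\}$, and $\mc H=\{W\in\mc A,\ \pi_n(\mc A)\ge K^{-2}\}$. Then $\PP[\mc H]\ge\PP[W\in\mc A]-K^{-2}$. On $\mc H$, the distribution $\rho=\pi_n(\cdot\mid\mc A)$ has no mass larger than $1/K$. In \eqref{eq:block}, keep only the terms with $m\in\mc A$, use $\rho(W)\le1-\rho(W)$, and apply Jensen's inequality. On $\mc H$, this gives
\[
\Lambda_{n'}\le\sum_{m\ne W}\frac{\rho(m)}{1-\rho(W)}G_m.
\]
Given $(U,W,Y^n)$, the mean of $G_m$ is at most $C_1$ times the number of positions with $x_i(m)\ne x_i(W)$. Given $(U,Y^n)$ and $\mc H$, the message $W$ has law $\rho$. Two independent draws from $\rho$ have the same $i$th input with probability at least $1/|\mc X|$. So, for large $K$,
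\[
\EE[\Lambda_{n'}1_{\mc H}]\le C_1t\,\frac{1-1/|\mc X|}{1-1/K}\,\PP[\mc H]\le C_1t\Big(1-\frac1{2|\mc X|}\Big)\PP[\mc H].
\]
By \eqref{eq:doob} and Lemma~\ref{lem:basic}(b),
\[
\EE[\Lambda_{n'}1_{\mc H^c}]\le C_1(n-\nu_1)+O(\sqrt K)+C_1t\,\PP[\mc H^c].
\]
Add the two bounds and apply Lemma~\ref{lem:basic}(d) at time $n'$.
\end{IEEEproof}

The last lemma shows that, before the first burst, surplus channel uses raise the log-odds at rate $C$ only.

\begin{lemma}\label{lem:punct}
Let $n\le n_1$, $n=\Theta(K)$, and $c\sqrt K\le s=O(\sqrt{K\log K})$. Let $\mc S$ be a uniformly random $s$-subset of $[n]$, independent of everything else. Let $\Lambda^\circ$ be the posterior log-odds of $W$ given $(U,\mc S,(Y_i)_{i\in[n]\setminus\mc S})$. Then
\[
\PP[\Lambda^\circ\le0,\ \Lambda_n>Cs+\sqrt K]=O(K^{-2}).
\]
\end{lemma}
\begin{IEEEproof}
Condition on $U$, which fixes the codewords $x^n(m)$. Let $T_m$ be the type of $x^n(m)$, let $\hat Q$ be the type of $Y^n$, and put $\kappa=K^{-1/8}$. Define
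\[
g_m=\prod_{i\in[n]}P_{x_i(m)}(Y_i),\qquad g_m^\circ=\prod_{i\in[n]\setminus\mc S}P_{x_i(m)}(Y_i).
\]
Let $\mc T$ be the set of $m$ for which the joint type of $(x^n(m),Y^n)$ is entrywise within $3\kappa$ of $T_m(x)P_x(y)$. This set does not depend on $\mc S$. Define $\mc T^\circ$ in the same way, using the joint type on $[n]\setminus\mc S$ and the tolerance $2\kappa$.

Deleting $s$ coordinates moves a type by $O(s/n)=o(\kappa)$. Hence $\mc T^\circ\subseteq\mc T$, and Hoeffding's inequality gives $\PP[W\notin\mc T^\circ]\le e^{-cK^{3/4}}$. The punctured observation determines $\mc T^\circ$. By Markov's inequality, its posterior gives $\mc T^\circ$ mass at least $\frac34$, except with probability $4e^{-cK^{3/4}}$. If in addition $\Lambda^\circ\le0$, then $W$ has mass at most $\frac12$, and so
\begin{equation}
g_W^\circ\le2\sum_{m\in\mc T\setminus\{W\}}g_m^\circ.\label{eq:p1}
\end{equation}

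Now condition on $(W,Y^n)$ as well, so that only $\mc S$ is random. For $m\in\mc T$,
\[
\frac1n\sum_{i=1}^n\frac{\hat Q(Y_i)}{P_{x_i(m)}(Y_i)}\le\sum_{x,y}T_m(x)\hat Q(y)+O(\kappa)=1+O(\kappa).
\]
By Maclaurin's inequality, the average product of $s$ out of $n$ nonnegative numbers is at most the $s$th power of their mean. Thus the mean of $g_m^\circ\prod_{i\in\mc S}\hat Q(Y_i)$ over $\mc S$ is at most $e^{O(\kappa s)}g_m$. By Markov's inequality, except with probability $e^{-\kappa s}$,
\begin{equation}
\Big(\prod_{i\in\mc S}\hat Q(Y_i)\Big)\sum_{m\in\mc T\setminus\{W\}}g_m^\circ\le e^{O(\kappa s)}\sum_{m\ne W}g_m.\label{eq:p2}
\end{equation}
Since $e^{\Lambda_n}=g_W/\sum_{m\ne W}g_m$, the bounds \eqref{eq:p1} and \eqref{eq:p2} together give
\[
\Lambda_n\le\sum_{i\in\mc S}\log\frac{P_{X_i}(Y_i)}{\hat Q(Y_i)}+O(\kappa s).
\]
If $W\in\mc T$, these summands are bounded, and their average over $[n]$ is $I(T_W)+O(\kappa)\le C+O(\kappa)$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, their sum over $\mc S$ is at most $Cs+O(\kappa s)$, except with probability $e^{-c\kappa^2s}$. Finally, $\kappa s=o(\sqrt K)$ and $\kappa^2s\ge cK^{1/4}$.
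\end{IEEEproof}

\subsection{Converse}
Put $\ell_i=\log_{(i)}(E^2/K)$ and $w=\sqrt{K\ell_d}$. The hypotheses give $2\delta\log K\le\ell_1\le\log K+O(1)$ and $\ell_d=(1+o(1))\log_{(d)}K$. The second-order term in \eqref{eq:main} is $\Theta(w)$, so we may assume that
\begin{equation}
\EE[\tau]\le\nu_2+O(w).\label{eq:assume}
\end{equation}
Fix $\eta\in(0,\frac12)$. Let $u_0=E/\log K$, and for $i\in[d]$ let
\[
\zeta_i=(1-\eta)\sqrt{\ell_i},\qquad u_i=\zeta_i\sigma_1/C.
\]
Each $\zeta_i$ is admissible, $u_i=o(u_{i-1})$, and $u_{i-1}/w=\exp\{(1-o(1))\ell_i/2\}$. Therefore
\begin{equation}
u_{i-1}\psi(\zeta_i)/w\to\infty,\qquad i\in[d].\label{eq:big}
\end{equation}

\emph{Location of the bursts:} We claim that each of the $2d$ disjoint intervals
\begin{equation}
(\nu_1+u_i,\ \nu_1+u_{i-1}),\qquad(\nu_2+u_i,\ \nu_2+u_{i-1}),\qquad i\in[d],\label{eq:int}
\end{equation}
contains a burst for large $K$. If an interval of the first kind has none, apply Lemma~\ref{lem:gap} to its endpoints and use Lemma~\ref{lem:tail}(a). If an interval of the second kind has none, then $\tau>\nu_2+u_i$ implies $\tau\ge\nu_2+u_{i-1}$; use Lemma~\ref{lem:tail}(b) and Lemma~\ref{lem:basic}(c). In both cases,
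\[
\EE[\tau]\ge\nu_2+u_{i-1}\psi(\zeta_i)-O(\sqrt K),
\]
which contradicts \eqref{eq:assume} and \eqref{eq:big}.

Moreover, Lemma~\ref{lem:tail}(c) with $n'=n_L$ gives $n_L\ge\nu_1+E/C_2-O(\log K)>\nu_2+u_0$. We have thus located $2d+1$ distinct bursts.

\emph{Even $L=2d+2$:} Let $n=\nu_1+u_d$. Suppose first that $n_1\le n$. Then $n_1$ is the only burst not yet located, so there is no burst in $[\nu_1+u_0,\nu_2+u_d]$. Lemma~\ref{lem:basic}(c) then gives $\EE[\tau]\ge\nu_2+u_d-O(1)$.

Suppose instead that $n_1>n$. Apply Lemma~\ref{lem:punct} with $s=u_d+\sqrt K\ell_d^{1/4}=u_d+o(w)$. The punctured code is a code without feedback, with common randomness $(U,\mc S)$ and length $\nu_1-\sqrt K\ell_d^{1/4}$. By Lemma~\ref{lem:basic}(a), $\PP[\Lambda^\circ>0]=o(1)$. Hence $\Lambda_n\le Cu_d+o(w)$ with probability $1-o(1)$. On the complementary event, use $\Lambda_n\le C_1u_d+\xi$. This gives $\EE[\Lambda_n]\le Cu_d+o(w)$, and Lemma~\ref{lem:basic}(d) yields
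\[
\EE[\tau]\ge\nu_2+\Big(1-\frac C{C_1}\Big)u_d-o(w).
\]
This bound therefore holds in both cases. Letting $\eta\downarrow0$ proves the lower bound in \eqref{eq:main} for even $L$.

\emph{Odd $L=2d+1$:} Now every burst is located. The bursts $n_1,\dots,n_d$ lie in the intervals of the first kind in \eqref{eq:int}, and $n_{d+1},\dots,n_{2d}$ lie in those of the second kind. With $n=\nu_1+u_d$, we get
\[
n_1>n,\qquad t=n_{d+1}-n_d=(1+o(1))\frac E{C_1},\qquad n_{d+2}>\nu_2+u_{d-1}.
\]
Define
\[
n^*=\nu_2+\Big(1-\frac C{C_1}\Big)u_d+(1-2\eta)\frac{\sigma\sqrt{\ell_d}}{C_1}.
\]
By Lemma~\ref{lem:basic}(c), $\tau\ge n_{d+1}$ with probability $1-O(K^{-2})$. It therefore suffices to prove that $n_{d+1}>n^*$ for large $K$ and to let $\eta\downarrow0$.

Suppose that $n_{d+1}\le n^*$. Put $z=\zeta_d$, $z'=z\sigma_1/\sigma-1$, and $z''=\max\{z\sigma_2/\sigma,\sqrt z\}$. Both $z'$ and $z''$ are admissible, and $z'^2+z''^2\le z^2+z$. We follow $\Lambda$ over three stretches of time.

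First, apply Lemma~\ref{lem:punct} with $s=(z-z')\sigma_1/C\ge\sigma_1/C$. The punctured code has length $\nu_1+z'\sigma_1/C$, so $\PP[\Lambda^\circ\le0]\ge\psi(z')$ by Lemma~\ref{lem:tail}(a). Thus, with probability at least $\psi(z')$,
\begin{equation}
\Lambda_n\le Cu_d-z'\sigma_1+O(\sqrt K).\label{eq:s1}
\end{equation}

Second, condition on $(U,W,Y^n)$. By \eqref{eq:doob} and Chebyshev's inequality, with probability at least $\frac12$,
\begin{equation}
\Lambda_{n_d}-\Lambda_n\le C_1(n_d-n)+O(\sqrt K).\label{eq:s2}
\end{equation}

Third, condition on $(U,W,Y^{n_d})$. Let $\rho$ be $\pi_{n_d}$ conditioned on the wrong messages. By \eqref{eq:block},
\[
\Lambda_{n_{d+1}}-\Lambda_{n_d}=-\log\sum_{m\ne W}\rho(m)e^{-G_m}.
\]
Apply Lemma~\ref{lem:md} to $G_m$, with $P$ the joint type of the inputs of $W$ and $m$ on this block. Here $\mu^*=C_1$ and $v^*=V_1$. Each $m\ne W$ satisfies $G_m\le C_1t-z''\sqrt{tV_1}$ with probability at least a common value $p=\psi(z'')$. The $\rho$-mass of the messages that do so lies in $[0,1]$ and has mean at least $p$. It is therefore at least $p/2$ with probability at least $p/2$. In that event,
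\begin{equation}
\Lambda_{n_{d+1}}-\Lambda_{n_d}\le C_1t-z''\sqrt{tV_1}+\log\frac2p,\label{eq:s3}
\end{equation}
where $\log\frac2p=O(\log K)$.

The events \eqref{eq:s1}--\eqref{eq:s3} hold together with probability at least $\psi(z)$. Since $z'\sigma_1+z''\sqrt{tV_1}\ge(1-o(1))z\sigma$, they imply
\[
\Lambda_{n_{d+1}}\le Cu_d+C_1(n^*-n)-(1-o(1))z\sigma=E-(\eta-o(1))\sigma\sqrt{\ell_d}<E-2\log K.
\]
By Lemma~\ref{lem:basic}(c), it follows that $\PP[\tau\ge n_{d+2}]\ge\psi(\zeta_d)$, and then that $\EE[\tau]\ge\nu_2+u_{d-1}\psi(\zeta_d)-O(\sqrt K)$. This contradicts \eqref{eq:assume} and \eqref{eq:big}. The proof of Theorem~\ref{thm:main} is complete.\hfill$\blacksquare$

\section{Comparison and Evaluation over the BSC}\label{sec:comp}
No choice of parameters makes the earlier bound \eqref{eq:old} second-order optimal.

\begin{theorem}\label{thm:old}
Fix a positive DMC with $C>0$ and an odd $L\ge3$. Let $K\to\infty$ with $E=\Theta(K)$. For any parameters in \eqref{eq:old} with $\epsilon_0\le\epsilon$,
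\[
N_0\ge\frac KC+\frac E{C_1}+(1-o(1))\Big(\frac{\sigma_1}C+\frac{\sigma_2}{C_1}\Big)\sqrt{\log K}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\Delta=\sqrt{K\log K}$. We may assume that $N_0\le\nu_2+O(\Delta)$. Round $r$ decodes from $a_r=t_{2r-1}$ symbols and confirms with $h_r=n_{2r}-n_{2r-1}$ symbols. Put $f_r=e_r(1-\beta^{(r)})+\epsilon^{(r)}$, with $h_{k+1}=\epsilon^{(k+1)}=0$. Call round $r$ \emph{live} if $\max\{e_r,\epsilon^{(r)}\}\le1-1/K$.

Consider a round with $\Pi_r\ge\frac12$, so that $e_r\beta^{(r)}\le2\epsilon$. If it is not live, then either $\epsilon^{(r)}>1-1/K$, or $e_r>1-1/K$ and $\beta^{(r)}\le4\epsilon$. In both cases $r\le k$ and $p_r,f_r\ge1-2/K$.

If it is live, Lemma~\ref{lem:basic}(a) gives $a_r\ge\nu_1-O(\Delta)$, and Lemma~\ref{lem:tail}(c) gives $\log\frac1{e_r}\le C_2(a_r-\nu_1)^++O(\log K)$. Let $H$ be the log-likelihood ratio of the test under $P_{x_{\mathsf A}}$. For every $\lambda$, a change of measure gives
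\begin{equation}
\beta^{(r)}\ge e^{-\lambda}\big(\PP[H\le\lambda]-\epsilon^{(r)}\big).\label{eq:beta}
\end{equation}
If $h_r\le2\nu_2$, then \eqref{eq:beta} and Hoeffding's inequality give $\log\frac1{\beta^{(r)}}\le C_1h_r+O(\Delta)$. Combining these bounds with $e_r\beta^{(r)}\le2\epsilon$, we get
\begin{equation}
a_r+h_r\ge\nu_2+\Big(1-\frac{C_2}{C_1}\Big)(a_r-\nu_1)^+-O(\Delta).\label{eq:live}
\end{equation}
In particular, $a_r+h_r\ge\nu_2-O(\Delta)$, whatever the size of $h_r$.

Let $r$ be the first live round. By the above, it exists, $\Pi_r\ge1-O(1/K)$, and $N_0\ge(1-O(1/K))n_{2r}$. So $a_r+h_r\le n_{2r}\le N_0+O(1)$, and \eqref{eq:live} forces
\[
a_r=\nu_1+O(\Delta),\qquad h_r=E/C_1+O(\Delta),\qquad n_{2r}=\nu_2+O(\Delta).
\]
Hence $r\le k$ and $\beta^{(r)}\le2\epsilon/e_r\le e^{-E+O(\Delta)}$, so $p_r\ge1-1/K$. There is thus a next live round $r'$, with $\Pi_{r'}\ge1-O(1/K)$. It ends at $n_{2r'}\ge a_{r'}+h_{r'}+h_r\ge n_{2r}+cK$. Then \eqref{eq:old} gives
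\[
N_0\ge(1-O(1/K))\big(n_{2r}+cK\min\{1,f_r\}\big).
\]
It follows that $e_r$ and $\epsilon^{(r)}$ are both $O(\Delta/K)$.

Let $z=(1-\eta)\sqrt{\log K}$ with $\eta\in(0,1)$, so that $\Delta/K=o(\psi(z))$. Let $n=\nu_1+z\sigma_1/C$. Lemma~\ref{lem:tail}(a) forces $a_r>n$, and Lemma~\ref{lem:tail}(c) gives $\log\frac1{e_r}\le C_1(a_r-n)+O(\log K)$. Lemma~\ref{lem:md} and \eqref{eq:beta} give $\log\frac1{\beta^{(r)}}\le C_1h_r-(1-o(1))z\sigma_2$. The two left sides sum to at least $E-\log2$. Hence
\[
a_r+h_r\ge\nu_2+\frac{z\sigma_1}C+(1-o(1))\frac{z\sigma_2}{C_1}.
\]
Let $\eta\downarrow0$.
\end{IEEEproof}

The coefficient in Theorem~\ref{thm:old} exceeds that in \eqref{eq:main} for $L=3$ by $(\sigma_1+\sigma_2-\sigma)/C_1=\Theta(\sqrt K)$. Thus, for $E=\Theta(K)$ and large $K$, Theorem~\ref{thm:ach} with three bursts beats \cite[Th.~1]{cyk} with any fixed number of bursts. From $L=5$ on, it improves the order of the excess.

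For the BSC with crossover probability $p\in(0,\frac12)$,
\[
C_1=(1-2p)\log\frac{1-p}p,\qquad V=p(1-p)\log^2\frac{1-p}p,\qquad V_1=4V.
\]
At $p=0.11$, we have $C\approx0.3466$, $C_1\approx1.6308$, and $V\approx0.4279$. Table~\ref{tab:bsc} lists the leading terms for $\epsilon=1/M$. They are asymptotic and are not bounds at a given $K$.

\begin{table}[!ht]
\centering
\caption{Leading term of the excess over \eqref{eq:burn} for the BSC$(0.11)$ with $E=K$}
\label{tab:bsc}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
$L$ & Bound of \cite{cyk} (at least) & Optimum (Theorem~\ref{thm:main})\\ \hline
3 & $3.83\sqrt{K\log K}$ & $3.45\sqrt{K\log K}$\\ \hline
4 & -- & $2.52\sqrt{K\log K}$\\ \hline
5 & $3.83\sqrt{K\log K}$ & $3.45\sqrt{K\log\log K}$\\ \hline
6 & -- & $2.52\sqrt{K\log\log K}$\\ \hline
7 & $3.83\sqrt{K\log K}$ & $3.45\sqrt{K\log\log\log K}$\\ \hline
\end{tabular}
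\end{table}

\section{Conclusion}
We have extended the achievability bound of \cite{cyk}. For positive DMCs with $C>0$, fixed $L\ge3$, and the small error probabilities of Theorem~\ref{thm:main}, the extended bound is second-order optimal. The converse also constrains the schedule. Any code whose excess has the optimal order must place $d$ bursts near $K/C$, another $d$ near $K/C+E/C_1$, and one much later.

Several questions remain. Our converse uses the finiteness of $L$, but it is asymptotic, and it does not give a numerical bound at short blocklengths. Theorem~\ref{thm:main} does not cover $L\le2$, channels with zero transition probabilities, or $E\le K^{1/2+o(1)}$, which includes fixed $\epsilon$. For $L\in\{3,4\}$, it also leaves out $E=K^a$ with $\frac12<a<1$.

\begin{thebibliography}{99}
\bibitem{burnashev} M. V. Burnashev, ``Data transmission over a discrete channel with feedback: Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, 1976.
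\bibitem{ejs} M. Naghshvar, T. Javidi, and M. Wigger, ``Extrinsic Jensen--Shannon divergence: Applications to variable-length coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.
\bibitem{ppv11} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{yavastan} R. C. Yavas and V. Y. F. Tan, ``Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities,'' arXiv:2401.16726, 2024.
\bibitem{yavas26} R. C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.
\bibitem{yke} R. C. Yavas, V. Kostina, and M. Effros, ``Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{sun} G. Sun, S. M. Perlaza, P. Mary, and J.-M. Gorce, ``Optimization of sparse VLSF codes for short-packet transmission via saddlepoint methods,'' arXiv:2604.16049, 2026.
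\bibitem{ostman} J. \"Ostman, ``Short-packet communication with noisy stop feedback: Fundamental bounds and explicit codes,'' arXiv:2612.04737, 2026.
\bibitem{yi} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, 1979.
\bibitem{nz} B. Nakibo\u{g}lu and L. Zheng, ``Error-and-erasure decoding for block codes with feedback,'' arXiv:0903.4386, 2009.
\bibitem{lj} A. Lalitha and T. Javidi, ``On error exponents of almost-fixed-length channel codes and hypothesis tests,'' arXiv:2012.00077, 2020.
\bibitem{cyk} J. Y. Chen, R. C. Yavas, and V. Kostina, ``Variable-length codes with bursty feedback,'' arXiv:2306.13743, 2023.
\bibitem{berlin} P. Berlin, B. Nakibo\u{g}lu, B. Rimoldi, and E. Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.
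\bibitem{ppv10} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{stout} W. F. Stout, \emph{Almost Sure Convergence}. Academic Press, 1974.
\bibitem{hayashi} M. Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{haroutunian} E. A. Haroutunian, ``Lower bound for error probability in channels with feedback,'' \emph{Probl. Inf. Transm.}, vol.~13, no.~2, 1977.
\bibitem{sgb} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. II,'' \emph{Inf. Control}, vol.~10, no.~5, 1967.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
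\end{thebibliography}
\end{document}
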